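# On the Approximability of Restoring Feasibility in Linear Systems with Two Variables per Relation

Claude

*Autonomous unpublished manuscript*

**Abstract**

MIN ULR asks for a vector that violates as few relations of a given linear system as possible. With $n$ variables it can be approximated within $n+1$, and it is known to be very hard to approximate. We consider systems in which each relation contains at most two variables. The relations may be of type $=$, $\ge$ or $>$, and the coefficients are arbitrary rationals. Let $N$ be the input length. For every fixed $\varepsilon>0$ we approximate this problem within $n^{\varepsilon}\log^{O(1)}N$ in quasi-polynomial time, and within $\log^{O(1/\varepsilon)}N$ in time $2^{O(N^\varepsilon)}$. The algorithms are deterministic and satisfy the retained relations exactly. The same bounds hold when each variable ranges over an explicitly listed finite set. With three variables per relation, the second bound cannot hold for every $\varepsilon$ unless NP has subexponential algorithms. We do not know whether the first ratio is attainable in polynomial time.

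**Keywords:** Linear relations, infeasible systems, two variables per inequality, approximability, Sherali–Adams relaxations, monotone constraints.

## 1 Introduction

Amaldi and Kann [1] studied MIN ULR, the problem of removing the fewest relations from a linear system so that the rest is feasible. They examined how its approximability depends on the type of the relations, the coefficients and the range of the variables. Nearly every variant proved hard, and their general upper bound was the factor $n+1$ given by Helly's theorem. For equations, Berman and Karpinski [8] improved this to $O(n/\log n)$ with a randomized algorithm. Arora et al. [2] excluded a factor $2^{\log^{1-\varepsilon}n}$ unless NP has quasi-polynomial algorithms.

This leaves the question of which natural classes of systems can be repaired much better. We study MIN ULR$_2$, in which each relation is of type $=$, $\ge$ or $>$ and contains at most two variables. Feasibility of such systems is a classical subject [12, 21]. The removal problem has mostly been studied for difference constraints $x_v-x_u\le w$:

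- Minimum feedback arc set is approximable within $O(\log n\log\log n)$ [19, 11].
- Length-bounded cut with unit lengths is approximable within $O(n^{2/3})$ [5].
- For the discrete time–cost tradeoff problem, and for reducing the depth of an acyclic graph, the ratios in [9, 13] are linear in the depth.

These algorithms run in polynomial time. Constant factors were excluded under the Unique Games Conjecture in [22, 15], and a recent preprint [16] shows that every constant factor is NP-hard for directed feedback sets. Bérczi et al. [7] investigate the parameterized complexity. For two-variable inequalities with arbitrary coefficients we know of no published ratio $n^{\varepsilon}$ for arbitrarily small $\varepsilon$, even in quasi-polynomial time.

We prove that, for every integer $K\ge2$, MIN ULR$_2$ can be approximated within

$$(\log N)^{O(1+\log n/\log K)}\qquad\text{in time}\qquad 2^{O(K^2\log^6N)}. \tag{1}$$

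The bounds in the abstract follow by taking $K$ to be a large power of $\log N$ or a small power of $N$.

There are two obstacles. First, one relation implies a bound on $x_v$ for every bound on $x_u$, and removing it destroys all these implications at once. Hence the cost is not that of an ordinary cut. We deal with this by a rounding theorem for arbitrary monotone constraints over finite domains.

Second, even the coefficients 1 and 2 generate exponentially large and exponentially small numbers. Refining an approximate solution digit by digit may take polynomially many phases, and removing relations in each would ruin the ratio. We use convexity to reach exact feasibility in logarithmically many phases.

Several ingredients are borrowed. These are the Sherali–Adams relaxations [20], conditioning to destroy correlations [6, 17], its combination with decomposition [3], sparse covers [4], region growing [19, 11] and the doubling of variables [12].

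Section 2 introduces monotone systems, and section 3 proves the rounding theorem. Section 4 applies it to discrete variables. Sections 5 and 6 treat real variables. Section 7 discusses special cases and three variables per relation, and section 8 concludes.

## 2 Monotone systems and local distributions

**Definition 1** A *finite monotone system* consists of a digraph $(V,E)$, a finite totally ordered domain $D_v$ for each $v\in V$, and a nondecreasing map $\varphi_e:D_u\to D_v$ for each arc $e=(u,v)$. An assignment $X$ *satisfies* $e$ if $X_v\le\varphi_e(X_u)$. Each domain has an artificial least element $\bot$ and an artificial greatest element $\top$, fixed by all the maps. Assignments that avoid them are *proper*.

Every binary relation that stays true when $X_u$ increases or $X_v$ decreases has this form. The constant assignments $\bot$ and $\top$ satisfy all arcs. An arc satisfied by several assignments is also satisfied by their coordinatewise maximum and minimum.

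**Definition 2** A *local distribution of level $r$* gives a joint distribution of $(X_v)_{v\in S}$ for every set $S$ of at most $r$ variables, consistently with taking marginals. We write $z_e$ for the probability that $e$ is violated, and $z(U)$ for the sum of $z_e$ over the arcs with both ends in $U$.

With $n$ variables and domains of size at most $D$, local distributions are described by a linear program of size $(nD)^{O(r)}$. Conditioning on one variable lowers the level by one. The maximum or minimum of $s$ independent copies has the same level and violates $e$ with probability at most $sz_e$.

A *node* $p=(v,a)$ stands for the statement $X_v\le a$. Put

$$E_p=\{X_v>a\},\qquad f(p)=\Pr[E_p],\qquad \rho(p,q)=\Pr[E_p\triangle E_q].$$

At level at least 3, $\rho$ satisfies the triangle inequality. A *step* along $e=(u,v)$ leads from $p=(u,a)$ to any $q=(v,b)$ with $b\ge\varphi_e(a)$. It satisfies

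$$f(q)-f(p)\le\Pr[E_q\setminus E_p]\le z_e,\qquad \rho(p,q)\le 2z_e+f(p)-f(q). \tag{2}$$

A *derivation* is a sequence of consecutive steps. Its *gain* is the increase of $f$ from its first node to its last.

For a node $c$ we define two local distributions of level $r-1$. The assignment $X^+$ is constantly $\bot$ if $E_c$ occurs and equals $X$ otherwise. The assignment $X^-$ equals $X$ if $E_c$ occurs and is constantly $\top$ otherwise. On nodes with $a\ne\top$, their functions $f$ are

$$f^+(p)=\Pr[E_p\setminus E_c],\qquad f^-(p)=1-\Pr[E_c\setminus E_p].$$

Consequently

$$f=f^++f^-+f(c)-1,\qquad \rho(\cdot,c)=f^+-f^-+1. \tag{3}$$

## 3 Rounding finite monotone systems

Put $L=\lceil\log_2(4nD)\rceil$ and $\gamma=1/(144L)$. A *slab of width $h$* is the set of nodes whose $f$-value lies in a given subinterval of $(0,1)$ of length $h$.

**Lemma 1** *Consider a local distribution of level at least 3 on $U\subseteq V$ with $z(U)>0$, and a slab of width $h$. One can compute clusters $(W,c)$, each consisting of a set $W\subseteq U$ and a slab node $c$, with the following properties.*

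1. *The sum of $z(W)$ over all clusters is at most $4z(U)$.*
2. *Each variable of $W$ has a slab node, and all its slab nodes $p$ satisfy $\rho(p,c)\le9hL$.*
3. *Let a derivation in $U$ stay in the slab and use only arcs with $z_e\le h/4$. Then either it lies in some $W$, or it has a subderivation in some cluster along which $f^+$ or $f^-$ increases by more than $h/2$.*

PROOF Give $v$ the weight $z(U)/|U|$ plus the sum of $z_e$ over the arcs in $U$ leaving $v$. The total weight is $2z(U)$.

Discard the variables without slab nodes, and choose a slab node $p_v$ for each other variable. Two slab nodes of one variable have nested events, so their distance is at most $h$.

Pick a remaining variable $v$ and put $c=p_v$. Let $W(i)$ be the set of remaining $u$ with $\rho(p_u,c)\le8hi$. Take the least $i\ge0$ for which $W(i+1)$ has at most twice the weight of $W(i)$. Output $(W(i+1),c)$, remove $W(i)$, and repeat. The removed sets are disjoint, which gives (1). Moreover $2^i\le2n$, so $i+1\le L$, which gives (2).

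For (3), consider the first removed set $W(i)$ that meets the derivation. All variables of the derivation were still present at that time. By inequality (2), the chosen nodes of consecutive variables are within distance $4h$.

If the derivation is not contained in $W(i+1)$, it therefore has a subderivation in this cluster with one end within $8hi+h$ of $c$ and the other farther than $8h(i+1)-5h$. Along it, $\rho(\cdot,c)$ changes by more than $2h$ and $f$ by at most $h$. By the identities (3), one of $f^+,f^-$ increases by more than $h/2$. □

**Theorem 2** *Let $K\ge2$. From a local distribution of a suitable level $r=O(K^2L^5)$ one can compute a set $S$ of arcs with $z_e>0$ that meets every derivation of gain at least $\gamma$ and satisfies*

$$|S|\le\Gamma z(V),\qquad \Gamma=L^{O(1+\log n/\log K)}.$$

*The time is $2^{O(K^2L^6)}$ times a polynomial in the input length.*

PROOF Put

$$R=\gamma/96,\qquad h=R/(9L),\qquad s=\lceil1/(2R)\rceil,\qquad t=\lceil4096K^2L/\gamma^3\rceil.$$

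We treat sets $U$ with $|U|<K^j$ by induction on $j$, using level $(t+1)j+3$ and at most $\Gamma_jz(U)$ arcs. Nothing is required if $j=0$ or $z(U)=0$.

*Conditioning.* An *outcome* $\omega$ specifies the values of fewer than $t$ variables. Write $z^\omega$ for the conditional violation probabilities. If $z^\omega(U)>0$, apply lemma 1 to the conditional distribution and to every slab $[ih,(i+1)h]\subseteq[\gamma/8,1-\gamma/8]$ with $i$ an integer. Call $\omega$ *good* if $z^\omega(U)\le8z(U)/\gamma$ and all resulting clusters have at most $|U|/K$ variables.

For independent uniform $c_1,\dots,c_t,v\in U$, the chain rule for mutual information gives

$$\sum_{i<t}\mathbb E\,I(X_{c_{i+1}};X_v\mid X_{c_1},\dots,X_{c_i})\le\ln D\le L.$$

So we can fix fewer than $t$ variables such that, conditionally on them, the mutual information averaged over $U\times U$ is at most $L/t$. Let $\omega$ be a random outcome of these variables. With probability at least $1-\gamma/8$, the average under $\omega$ is at most $8L/(\gamma t)$.

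Under $\omega$, any two slab nodes $p,q$ of a cluster $W$ satisfy

$$\Pr[E_p\cap E_q]-f(p)f(q)\ge f(p)(1-f(p))-3R\ge\gamma/32.$$

By Pinsker's inequality their variables have mutual information at least $\gamma^2/512$. Hence $|W|^2\gamma^2/512\le8L|U|^2/(\gamma t)$, which gives $|W|\le|U|/K$. Applying Markov's inequality to $z^\omega(U)$ as well, we find that $\omega$ is good with probability at least $1-\gamma/4$.

Consider a pair of nodes with $f(q)-f(p)\ge\gamma$. Say that $\omega$ *serves* the pair if the conditional difference is at least $\gamma/2$. This has probability at least $\gamma/2$. Thus each pair is served by a good outcome with probability at least $\gamma/4$. By enumeration and the greedy covering algorithm, we find $O(L/\gamma)$ good outcomes that together serve all such pairs.

*Recursion.* For each chosen $\omega$, remove the arcs in $U$ with $z^\omega_e>h/4$. For each of its clusters $(W,c)$, make two recursive calls on $W$. One uses the maximum of $s$ independent copies of $X^+$, and the other the minimum of $s$ independent copies of $X^-$.

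Suppose that a derivation of gain at least $\gamma$ survives, and pass to an outcome serving its ends. The conditional gain is at least $\gamma/2$, so the derivation crosses one of our slabs from below to above. Each step raises $f$ by at most $h/4$. Hence some subderivation stays in the slab and has gain more than $h/2$.

By lemma 1 and (3), there is a subderivation in a cluster along which $f^+$ or $f^-$ increases by more than $h/4$. On its nodes, $f^+\le R$ and $f^-\ge1-R$.

In the two recursive calls these functions become $1-(1-f^+)^s$ and $(f^-)^s$. On the relevant ranges, both transformations have derivative at least $s(1-R)^{s-1}\ge s/2$. The gain in one of the calls is therefore at least $hs/8\ge h/(16R)=\gamma$. That call removes an arc of the derivation, a contradiction.

*Cost.* There are at most $1/h$ slabs for each outcome, so

$$\Gamma_j\le O(L/\gamma)\cdot\frac8\gamma\cdot\frac{4+8s\Gamma_{j-1}}h=O(L^6)(1+\Gamma_{j-1}).$$

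Take $j=\lfloor\log_Kn\rfloor+1$. Since $t=O(K^2L^4)$, the level is as claimed. The recursion has $2^{O(L^2)}$ calls, and bit lengths grow by a factor $2^{O(L^2)}$. Each call takes $(nD)^{O(r)}$ operations per arc. □

**Corollary 3** *For every $\tau\in(0,1-\gamma)$ one can compute a proper assignment $y$ that satisfies all arcs outside $S$ and has*

$$\Pr[X_v\ge y_v]>\tau,\qquad\Pr[X_v>y_v]<\tau+\gamma\qquad(v\in V),$$

*provided the local distribution is supported on proper values.*

PROOF Let $b_v$ be the least value with $f(v,b_v)\le\tau$. Let $y_v\le b_v$ be the least value for which $(v,y_v)$ is derivable from some $(u,b_u)$ without using $S$. Then $y$ satisfies the remaining arcs. The first inequality follows from the choice of $b_v$, and the second from theorem 2. Together they exclude $\bot$ and $\top$. □

## 4 Approximability for bounded discrete variables

We first make the relations monotone, as in [12]. Split each equation into two inequalities, of which any vector violates at most one. Introduce variables $v^+$ and $v^-$ standing for $x_v$ and $-x_v$.

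An inequality can be written $\alpha(\sigma x_u)+\beta(\sigma'x_v)\le w$, possibly strict, with $\alpha,\beta>0$ and signs $\sigma,\sigma'$. It gives the two monotone constraints

$$\beta X_{v^{\sigma'}}\le\alpha X_{u^{-\sigma}}+w,\qquad \alpha X_{u^\sigma}\le\beta X_{v^{-\sigma'}}+w. \tag{4}$$

**Theorem 4** *If each variable ranges over a finite set of rationals listed in the input, then* MIN ULR$_2$ *can be approximated with the bounds (1).*

PROOF Pad one-variable relations with a variable whose only value is 0. Compute a local distribution of level $r+1$ on the original variables that minimizes the sum of the violation probabilities. It induces a local distribution on the system (4) with $z(V)\le2\,opt$. Add an identity loop at each variable. These loops have $z_e=0$ and are never removed.

Apply theorem 2. Next put $h=2\gamma$ and remove the arcs with $z_e>h/4$. Apply lemma 1 to the slab $[\frac12-\gamma,\frac12+\gamma]$, and apply theorem 2 to $X^+$ and $X^-$ on each cluster. This removes $O(\Gamma+L)\,opt$ arcs, and we discard the relations that gave rise to them.

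Every node other than $(v,\top)$ has a negation, which is a node of the opposite variable. The steps of the retained relations and the loops form the implication graph of a 2-SAT formula. Its unit clauses say that each variable is at most its largest value. The formula is equivalent to the retained system.

If it is unsatisfiable, either some derivation leads from a unit literal to a negated unit literal, or some closed derivation contains both $p$ and $\neg p$. A derivation of the first kind has gain 1, so none survives.

In the second case $f(p)+f(\neg p)=1$ and all gains are below $\gamma$, so the derivation stays in the slab. It does not lie in a cluster, because $\rho(p,\neg p)=1>18hL$. By lemma 1 it has a subderivation of gain more than $\gamma$ for some $X^\pm$, which is again impossible. (If $z(V)=0$, no clusters are needed, since (2) makes $\rho$ vanish along closed derivations.) □

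## 5 A relaxation for real variables

**Lemma 5** *From an instance of* MIN ULR$_2$ *one can compute in polynomial time an integer $M$ and a loopless digraph $(V,E)$ whose arcs $e=(u,v)$ carry constraints*

$$x_v\le\varphi_e(x_u)=g_ex_u+w_e,\qquad g_e>0,$$

*with the following properties. Each arc belongs to one original relation. If removing some arcs gives a feasible system, so does removing their relations. Some integer vector $x^*\in[-M,M]^V$ violates at most $2\,opt$ arcs.*

PROOF We use the standard size bounds for solutions and infeasibility certificates [18]. Replace strict inequalities by nonstrict ones with a margin $2^{-\mathrm{poly}(N)}$, so small that feasible subsystems remain feasible. Apply (4), taking $u=v$ and $\sigma=\sigma'$ for a one-variable relation. If both constraints (4) hold, the values $(X_{v^+}-X_{v^-})/2$ satisfy the original inequality.

Now increase all $w_e$ by a further $2^{-\mathrm{poly}(N)}$, so small that infeasible subsystems remain infeasible. An optimal solution of polynomial size can then be rounded to a fine grid. Finally, scale the grid to the integers. □

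From now on $n=|V|$ and $m=|E|$, and we enlarge $N$ by a constant factor so that $n,m\le N$. We assume that the system is infeasible and that we know the number $k$ of arcs violated by $x^*$. All values of $k$ can be tried, abandoning any run that exceeds the bounds below. Fix

$$\theta=1/2000,\qquad\delta=1/(C_0N^3),$$

where $C_0$ is a sufficiently large absolute constant.

**Cells and blocks.** Each variable $v$ has a set of integer *centres*, initially $\{0\}$. Let $r_v(t)$ be the distance from $t$ to the nearest centre, with ties broken to the left.

Two integers of $[-M,M]$ that are not centres lie in the same *block* if they are on the same side of the same nearest centre and have the same $\lfloor\log_2r_v\rfloor$. Divide each block into *cells* according to $\lfloor\log_{1+\delta}r_v\rfloor$. Each centre is a cell by itself. The cell containing $t$ has diameter at most $\delta r_v(t)$. Fix a representative in each cell.

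A pair of cells satisfies an arc if some pair of points in them does. This defines a finite monotone system, the *absolute system*.

**Frames.** The absolute system can miss infeasible cycles whose defect is smaller than a cell. We therefore also measure variables relative to one another.

Let $\zeta_e$ be arc lengths that are positive multiples of $1/m$. A *frame* for $\zeta$ is a pair $(c,a)$, where $c\in V$ and $a$ is the midpoint of two representatives of $c$. For a walk $P$, let $\varphi_P$ be the composition of its maps.

- An *out-line* at $v$ is a function $\varphi_P$, where $P$ leads from $c$ to $v$ and $\zeta(P)\le2\theta$.
- An *in-line* at $v$ is a function $\varphi_P^{-1}$, where $P$ leads from $v$ to $c$ and $\zeta(P)\le2\theta$.

The frame contains the vertices that have both, and the arcs between them. Let $A_v$ be an out-line that is least at $a$, and $B_v$ an in-line that is greatest at $a$. Call their walks $P_v$ and $P'_v$. Dynamic programming over the length finds them, and they have at most $m$ arcs.

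Let $J$ be the set of integers $t\in[-M,M]$ such that $\varphi_C(t)\ge t$ for all closed walks $C$ at $c$ with $\zeta(C)\le4\theta$. This is an interval of integers, and

$$\text{on }J\text{, every in-line at }v\text{ is at most every out-line at }v. \tag{5}$$

Binary search with the same dynamic program finds $J$. It also finds two such closed walks $C_1,C_2$, possibly empty, one of which excludes any given integer of $[-M,M]$ outside $J$.

In the coordinates $\xi_v=x_v-A_v(x_c)$, the arc $e=(u,v)$ reads

$$\xi_v\le g_e\xi_u+\beta_e(x_c),\qquad\beta_e=\varphi_e\circ A_u-A_v.$$

The *class* of a number is its sign together with, if it is nonzero, the integer $\lfloor\log_{1+\delta}|\cdot|\rfloor$. At integer points of the box, all our affine forms take rational values of polynomial size. So only polynomially many classes are needed, and we fix a representative of each.

Partition the integer values of $x_c$ into polynomially many intervals $T$, called *strips*. Within a strip we require the cell of $x_c$, membership in $J$, and the classes of all $\beta_e(x_c)$ and $(A_v-B_v)(x_c)$ to be constant. Fix $t_T\in T$.

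Each strip defines a finite monotone system on the classes of the $\xi_v$. Two classes satisfy an arc if some of their members satisfy it for some $x_c\in T$. In that case the representatives satisfy

$$g_e\xi_u+\beta_e(t_T)-\xi_v\ge-4\delta(|\xi_v|+g_e|\xi_u|). \tag{6}$$

Indeed, the violation is at most $\delta(|\xi_v|+g_e|\xi_u|+|\beta_e(t_T)|)$. If it is positive, this forces $|\beta_e(t_T)|\le3(|\xi_v|+g_e|\xi_u|)$.

A class of $\xi_v$ is an *outlier* for $T$ if its representative is positive or less than $-2(A_v-B_v)(t_T)$. A vector with $x_c\in T$ that satisfies all arcs of $P_v$ and $P'_v$ has $B_v(x_c)\le x_v\le A_v(x_c)$. Its class is therefore not an outlier.

**The linear program.** The unknowns are:

- numbers $z_e\in[0,1]$ with $\sum_ez_e\le k$, which now serve as upper bounds on violation probabilities;
- a local distribution for the absolute system;
- for each frame, strip probabilities $q_T$ and a local distribution $\Pr_T$ for each strip.

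All local distributions are proper and have the level required by theorem 2. The absolute distribution must violate $e$ with probability at most $z_e$. In each frame we require

$$\sum_{T\subseteq I}q_T=\Pr[x_c\in I]\quad\text{for each cell }I\text{ of }c, \tag{7}$$

$$\sum_Tq_T\Pr\nolimits_T[e\text{ is violated}]\le z_e, \tag{8}$$

$$\sum_{T\not\subseteq J}q_T\le z(C_1)+z(C_2), \tag{9}$$

$$\sum_Tq_T\Pr\nolimits_T[\xi_v\text{ is an outlier}]\le z(P_v)+z(P'_v). \tag{10}$$

Here $z$ of a walk is the sum over its arcs. The constraints are linear in the products $q_T\Pr_T$, and $x^*$ gives a solution. A solution is *spread* if each block has probability at most $1/20$.

**Proposition 6** *In time $2^{O(K^2\log^6N)}$ one can compute polynomially many centres, lengths $\zeta$ with $\sum_e\zeta_e\le3k$, and a spread solution that includes all frames for $\zeta$ and satisfies $z\le\zeta$.*

PROOF For fixed centres, start without frames and find the spread solution whose vector $z$ has least Euclidean norm. This is a convex quadratic program [14]. Put $\zeta_e=(\lceil mz_e\rceil+1)/m$. Add all frames for $\zeta$, keeping any earlier ones, and compute the new minimum $z'$.

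If $z'\le\zeta$ we are done. Otherwise, since the feasible sets are convex and nested,

$$\|z'\|_2^2\ge\|z\|_2^2+\|z'-z\|_2^2>\|z\|_2^2+1/m^2.$$

We then continue with $z'$. This can happen at most $m^3$ times.

Suppose that at some stage no spread solution exists. Linear programming duality gives nonnegative weights on the blocks, of sum 1, such that the weighted sum of block probabilities exceeds $1/20$ in every solution. Apply this to $x^*$. Some coordinate $x_v^*$ must lie in a block of weight greater than $1/(20n)$.

There are fewer than $20n$ blocks of such weight. Add a middle point of each as a centre, and restart without frames. This at least halves the positive integer $r_v(x^*_v)$. Hence there are $O(n\log M)$ restarts, and all domains keep polynomial size. □

## 6 Approximability for real variables

Fix the solution given by proposition 6. Apply theorem 2 to the absolute system, obtaining a set $S_0$ of at most $\Gamma k$ arcs. Apply corollary 3 with $\tau=0.7$ and $\tau=0.3$, and let $y^-$ and $y^+$ be the corresponding vectors of representatives.

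The cells from $y_v^-$ to $y_v^+$ have total probability more than $0.39$. In particular $d=y^+-y^-\ge0$. We claim that $r_v(y_v^\pm)\le10d_v$. This is clear if $[y^-_v,y^+_v]$ contains a centre. If it does not and the claim fails, then $r_v$ varies by a factor less than 2 on this interval. The interval then meets at most four blocks, contradicting spreadness.

Put $y(t)=y^-+td$. The bound on cell diameters gives, for $t=0,1$ and hence for all $t\in[0,1]$,

$$\varphi_e(y_u(t))-y_v(t)\ge-10\delta(d_v+g_ed_u)\qquad(e\notin S_0). \tag{11}$$

On $V'=\{v:d_v>0\}$ we introduce the *normalized coordinates* $(x_v-y_v(\frac12))/d_v$. Let $\eta=C_1N\delta$ for a suitable absolute constant $C_1$. An arc in $V'$ is *tight* if its normalized map $gt+w$ has $|g-1|,|w|\le\eta$.

A simple cycle $C$ of tight arcs is *bad* if, starting from one of its vertices, its normalized map has $\varphi_C(a)<a$ for some $|a|\le1/20$.

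**Lemma 7** *If $S\supseteq S_0$ meets every bad cycle, then the arcs outside $S$ form a feasible system.*

PROOF For $e\notin S$ and $t\in[\frac14,\frac12]$ we have

$$\varphi_e(y_u(t))\ge y_v(t-40\delta). \tag{12}$$

If $g_ed_u\le3d_v$, this follows from (11). Otherwise the left side of (11) has slope at least $\frac23g_ed_u$ in $t$, and it is already nonnegative at $t=\frac14$.

Start with $b^0=y(\frac12)$. Let $b^{i+1}_v$ be the minimum of $b^i_v$ and all $\varphi_e(b^i_u)$ with $e=(u,v)\notin S$. By (12), $b^i\ge y(\frac12-40n\delta)$ for $i\le n$. If $b^n=b^{n-1}$, this vector is a solution.

Otherwise, trace a last decrease backwards. We obtain a walk of $n$ arcs whose $i$th arc causes a strict decrease in round $i$. It contains a simple cycle that returns a smaller value than it starts with. All vertices of this cycle lie in $V'$, and all values along it have normalized coordinates in $[-40n\delta,0]$.

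Thus each of its normalized maps has $w\le40n\delta g$. On the other hand, (11) gives $w\ge|g-1|/2-10\delta(1+g)$. It follows that $|g-1|$ and $|w|$ are $O(n\delta)$. So the cycle is bad, a contradiction. □

It remains to meet the bad cycles. From here on all maps, lines and differences $\xi_v$ are expressed in normalized coordinates. Statements (5) and (6) are unaffected. A tight walk with at most $2N$ arcs has a map $gt+w$ with $|g-1|,|w|=O(N\eta)$, and the same holds for its inverse.

We use the standard region-growing lemma [19, 11] in the following form. In any subgraph, around any vertex, one can find an out-ball of $\zeta$-radius at most $\theta/2$ such that the number of arcs leaving it is $O(\log N)$ times the total length of the arcs with tail in it. The symmetric statement holds for in-balls. *Carving* the ball means removing these boundary arcs. No remaining cycle of the subgraph then meets both the ball and its complement.

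Call $U\subseteq V'$ *compact* if any two of its vertices are joined in both directions by tight walks of length at most $\theta$. These walks may leave $U$ and may use removed arcs, so subsets of compact sets are compact. Write $\zeta(U)$ for the total length of the arcs in $U$.

**Lemma 8** *For a compact set $U$ with $|U|\ge2$, one can compute $O(\Gamma+\log N)\zeta(U)$ arcs and disjoint subsets of $U$, each of size at most $0.9|U|$, such that every bad cycle in $U$ that avoids these arcs lies in one of the subsets.*

PROOF *Choice of the frame.* For $v,u\in U$, let $\mu(v,u)$ be the minimum of $\varphi_P(0)-\varphi_{P'}^{-1}(0)$ over tight walks $P$ from $v$ to $u$ and $P'$ from $u$ to $v$, each of length at most $\theta$. Let $\mu^*$ be the least number for which some $c\in U$ has $\mu(c,u)\le\mu^*$ for at least $0.8|U|$ vertices $u\in U$. We use the frame $(c,y_c(\frac12))$. It contains $U$, and its reference point has normalized coordinate 0.

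Call $u$ *unreliable* for a strip $T$ if $\xi_u$ is an outlier with probability more than $1/4$ under $\Pr_T$. By (8)–(10), $z\le\zeta$ and Markov's inequality, a random strip fails one of the following conditions with probability at most $8\theta+160\theta+0.1<1/4$:

- $T\subseteq J$;
- at most $0.1|U|$ vertices of $U$ are unreliable;
- the violation probabilities in $U$ sum to at most $10\zeta(U)$.

The cells of $y_c^\pm$ have diameter at most $10\delta d_c$. By (7) and corollary 3, the strips above $1/4$ have total probability at least $1/4$, and so do those below $-1/4$. Choose a strip on each side satisfying all three conditions. Let their representatives be $t^+\ge\frac14$ and $t^-\le-\frac14$.

For both strips, apply theorem 2 on $U$ and corollary 3 with $\tau=\frac12$. This removes at most $20\Gamma\zeta(U)$ arcs. A reliable vertex does not receive an outlier, since otherwise outliers would have probability at least $\frac12-\gamma$.

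Let $\xi_v(t)$ be the affine function taking the two resulting representatives at $t^-$ and $t^+$. Put

$$Y_v=A_v+\xi_v,\qquad\sigma_e=\varphi_e\circ Y_u-Y_v.$$

*A norm.* Write $0=\lambda^-t^-+\lambda^+t^+$ as a convex combination. For an affine function $F$ put

$$\|F\|=\lambda^-|F(t^-)|+\lambda^+|F(t^+)|,$$

and let $\|F\|_-$ be the same sum over negative parts. Moving from 0 to a point $|s|\le1/8$ multiplies each barycentric coordinate by a factor in $[\frac12,\frac32]$. Hence, for such $s$,

$$|F(s)|\le\tfrac32\|F\|,\qquad\|F\|\le2F(s)+4\|F\|_-. \tag{13}$$

If $F\ge0$ at both $t^\pm$, then $\|F\|=F(0)$. Together with (5) and the choice of $A_v,B_v$, this shows that an out-line $A$ and an in-line $B$ at $v$ with $A(0)-B(0)\le b$ satisfy

$$\|A-B\|\le b,\qquad\|A_v-B_v\|\le b,\qquad\|A_v-A\|\le2b. \tag{14}$$

For the last inequality, compare both $A_v$ and $A$ with $B$.

Apply (14) to the tight walks supplied by compactness. With (13) we get $|A_v(s)-s|=O(N\eta)$ for $|s|\le1/8$. Thus every $|a|\le1/20$ equals $A_v(s)$ for some $|s|\le1/8$.

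*Slack on bad cycles.* Put $\nu_v=\|\xi_v\|$. By (6), each remaining tight arc in $U$ has

$$\|\sigma_e\|_-\le8\delta(\nu_u+\nu_v). \tag{15}$$

For a tight walk $P$ in $U$ from $u$ to $v$ with at most $2N$ arcs, telescoping gives

$$\varphi_P\circ Y_u-Y_v=\sum_{e\in P}\alpha_e\sigma_e,\qquad\alpha_e\in[\tfrac12,2]. \tag{16}$$

If $P$ is closed at $v$ and $a=A_v(s)$ with $|s|\le1/8$, it follows that

$$\varphi_P(a)-a=\sum_{e\in P}\alpha_e\sigma_e(s)+O(N\eta)\nu_v. \tag{17}$$

Consider a remaining bad cycle on which all $\nu_v\le\nu$. For a suitable $a$, the left side of (17) is negative. By (15), each $\sigma_e(s)$ is at least $-O(\delta)\nu$. Therefore $\nu>0$, and each $\sigma_e(s)$ is at most $O(N\eta)\nu$. By (13), every arc of the cycle satisfies

$$\|\sigma_e\|\le\kappa\nu,\qquad\kappa=C_2N\eta, \tag{18}$$

for an absolute constant $C_2$.

*Carving.* Start with $W=U$. Choose $v\in W$ with $\nu=\nu_v$ largest. If $\nu=0$, then $W$ contains no remaining bad cycle and we discard it. Otherwise let $H$ consist of the remaining tight arcs in $W$ that satisfy (18). It contains all remaining bad cycles in $W$.

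We claim that the out-ball and the in-ball of radius $\theta/2$ around $v$ in $H$ cannot both have more than $0.9|U|$ vertices.

Suppose they do. Their intersection $Z$ has more than $0.8|U|$ vertices. Each $u\in Z$ has paths $Q$ from $v$ to $u$ and $Q'$ from $u$ to $v$ in $H$, of length at most $\theta$. Applying (17) with $a=0$ to their concatenation gives $\mu(v,u)\le O(N\kappa)\nu$. By the minimality of $\mu^*$,

$$\mu^*\le O(N\kappa)\nu.$$

At most $0.2|U|$ vertices are unreliable for one of the two strips. We can therefore choose $u\in Z$ that is reliable for both and has $\mu(c,u)\le\mu^*$.

Let $A,B$ be the lines at $u$ that attain $\mu(c,u)$. By (14) and reliability, $\nu_u\le2\|A_u-B_u\|\le2\mu^*$. Hence $A$ and $B$ are within $5\mu^*$ of $Y_u$ in norm.

Now $A'=\varphi_{Q'}\circ A$ is an out-line at $v$ and $B'=\varphi_Q^{-1}\circ B$ is an in-line at $v$, because their walks have length at most $2\theta$. By (16), both are within $O(N\kappa)\nu$ of $Y_v$. Applying (14) to them, we obtain

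$$\nu=\|Y_v-A_v\|\le O(N\kappa)\nu=O(N^3\delta)\nu.$$

The implied constants do not depend on $C_0$. For large $C_0$ this is a contradiction, and the claim follows.

Carve a ball around $v$ in a direction in which it has at most $0.9|U|$ vertices. Output it as one of the subsets and delete it from $W$. Repeat until $W$ is discarded or $|W|\le0.9|U|$, and in the latter case output $W$. The balls are disjoint, so carving removes $O(\log N)\zeta(U)$ arcs. □

**Theorem 9** *For every integer $K\ge2$,* MIN ULR$_2$ *with real variables and rational coefficients can be approximated deterministically within $(\log N)^{O(1+\log n/\log K)}$ in time $2^{O(K^2\log^6N)}$.*

PROOF Remove $S_0$. Next split $V'$ into compact sets as follows. Suppose a current set has vertices $u,v$ at distance more than $\theta$ in its tight subgraph. The out-ball of $u$ and the in-ball of $v$ of radius $\theta/2$ are then disjoint. Carve on the side with fewer vertices, and continue with both parts. Each vertex lies in at most $\log_2n$ carved balls, so this removes $O(k\log^2N)$ arcs.

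Apply lemma 8 to all the resulting sets, and then repeatedly to the subsets it produces. After $O(\log n)$ rounds only singletons remain, so no bad cycle survives. The sets of one round are disjoint, so each round removes $O(\Gamma+\log N)k$ arcs.

By lemma 7 the remaining system is feasible. Lemma 5 carries this back to the original relations, and linear programming gives a solution. All finite systems have domains of polynomial size, so $L=O(\log N)$. Since $k\le2\,opt$, the bounds follow. □

**Corollary 10** *For every fixed $\varepsilon>0$,* MIN ULR$_2$ *with real variables, or with listed finite domains, can be approximated*

1. *within $n^\varepsilon\log^{O(1)}N$ in time $2^{\log^{O(1/\varepsilon)}N}$;*
2. *within $2^{O(\sqrt{\log N}\log\log N)}$ in time $2^{N^{o(1)}}$;*
3. *within $\log^{O(1/\varepsilon)}N$ in time $2^{O(N^\varepsilon)}$.*

PROOF In theorems 4 and 9, take $K$ to be about $\log^{C/\varepsilon}N$ for a large constant $C$, about $2^{\sqrt{\log N}}$, or about $N^{\varepsilon/3}$, respectively. □

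## 7 Special cases and three variables per relation

The results carry over to several other problems of [1].

**Corollary 11** *The bounds of corollary 10 hold for:*

1. MIN ULR$_2$ *with polynomially bounded integer weights and a feasible set of mandatory relations;*
2. *minimizing the number of nonzero variables (*MIN RVLS*) in a feasible system with two variables per relation;*
3. *minimizing the misclassifications of a hyperplane when every example has at most two nonzero features.*

PROOF For (1), replace weights by copies, as in [1], and give each mandatory relation more copies than the total optional weight. If the output violates a mandatory relation, any solution of the mandatory system is better.

For (2), make the system mandatory and add the optional equations $x_i=0$.

For (3), scale the bias to $-1$, $0$ or $1$, and solve the three resulting instances. □

The restriction to two variables cannot be relaxed, as the following consequence of a theorem of Dinur and Safra shows.

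**Proposition 12** *With three variables per inequality,* MIN ULR *is NP-hard to approximate within $2^{\log^{1-\varepsilon}N}$ for every fixed $\varepsilon>0$. Hence neither part 2 of corollary 10, nor part 3 for all $\varepsilon$, extends to it unless* $\mathrm{NP}\subseteq\bigcap_{\varepsilon>0}\mathrm{DTIME}(2^{N^\varepsilon})$.

PROOF By [10], this hardness holds for finding the fewest true inputs that satisfy a monotone formula. Take gates of fan-in two, and one variable for each gate and each input. Impose $y\le y'$ and $y\le y''$ for an AND gate, $y\le y'+y''$ for an OR gate, and $y\ge1$ for the output. Make these relations mandatory by copying, and add the optional relation $y\le0$ for each input.

A satisfying assignment gives a 0–1 solution of the same cost. Conversely, set an input true when its variable is positive. By induction, every gate with a positive variable is then true, including the output. □

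## 8 Conclusions

Table 1 summarizes the results. The number of variables per relation gives a threshold for the approximability of MIN ULR, and the positive side of this threshold needs no assumption on the coefficients.

| Variables per relation | Range of the variables | Result, for every fixed $\varepsilon>0$ |
|---|---|---|
| at most 2 | real, or listed finite sets | within $n^\varepsilon\log^{O(1)}N$ in quasi-polynomial time |
| at most 2 | real, or listed finite sets | within $\log^{O(1/\varepsilon)}N$ in time $2^{O(N^\varepsilon)}$ |
| at most 3 | real | NP-hard within $2^{\log^{1-\varepsilon}N}$, by [10] |

Table 1: Approximability of MIN ULR with relations of type $=$, $\ge$ and $>$.

In particular, MIN ULR$_2$ is not NP-hard to approximate within any fixed power of $N$ unless NP has quasi-polynomial algorithms.

Several questions remain. Can the ratio $N^\varepsilon$ be achieved in polynomial time? Theorem 2 is the only source of superpolynomial time in our proof. Is a polylogarithmic ratio possible in quasi-polynomial time? Finally, we have not treated systems that mix inequalities with relations of type $\ne$.

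## References

[1] E. Amaldi and V. Kann. On the approximability of removing the smallest number of relations from linear systems to achieve feasibility. Manuscript, 1994. See also *Theoretical Computer Science*, 209:237–260, 1998.

[2] S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. System Sci.*, 54:317–331, 1997.

[3] S. Arora, B. Barak, and D. Steurer. Subexponential algorithms for unique games and related problems. *J. ACM*, 62(5), 2015.

[4] B. Awerbuch and D. Peleg. Sparse partitions. In *Proc. 31st FOCS*, 1990.

[5] G. Baier, T. Erlebach, A. Hall, E. Köhler, P. Kolman, O. Pangrác, H. Schilling, and M. Skutella. Length-bounded cuts and flows. *ACM Trans. Algorithms*, 7(1), 2010.

[6] B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. In *Proc. 52nd FOCS*, 2011.

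[7] K. Bérczi, A. Göke, L. M. Mendoza-Cadena, and M. Mnich. Resolving infeasibility of linear systems: a parameterized approach. arXiv:2209.02017.

[8] P. Berman and M. Karpinski. Approximating minimum unsatisfiability of linear equations. In *Proc. 13th SODA*, 2002.

[9] S. Daboul, S. Held, and J. Vygen. Approximating the discrete time-cost tradeoff problem with bounded depth. arXiv:2011.02446.

[10] I. Dinur and S. Safra. On the hardness of approximating label-cover. *Inform. Process. Lett.*, 89:247–254, 2004.

[11] G. Even, J. Naor, B. Schieber, and M. Sudan. Approximating minimum feedback sets and multicuts in directed graphs. *Algorithmica*, 20:151–174, 1998.

[12] D. S. Hochbaum, N. Megiddo, J. Naor, and A. Tamir. Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality. *Math. Programming*, 62:69–83, 1993.

[13] S. Kalantarzadeh, N. Klein, and V. Reis. A randomized rounding approach for DAG edge deletion. arXiv:2507.07943.

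[14] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.*, 20(5):223–228, 1980.

[15] E. Lee. Improved hardness for cut, interdiction, and firefighter problems. arXiv:1607.05133.

[16] OpenAI. Constant-factor hardness of directed feedback vertex set. Preprint, github.com/openai/math, September 2026.

[17] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proc. 23rd SODA*, 2012.

[18] A. Schrijver. *Theory of Linear and Integer Programming.* Wiley, 1986.

[19] P. D. Seymour. Packing directed circuits fractionally. *Combinatorica*, 15:281–288, 1995.

[20] H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.*, 3:411–430, 1990.

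[21] R. Shostak. Deciding linear inequalities by computing loop residues. *J. ACM*, 28:769–779, 1981.

[22] O. Svensson. Hardness of vertex deletion and project scheduling. *Theory of Computing*, 9:759–781, 2013.
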